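# Longer clauses are harder: an infinite hierarchy of integrality gaps for light instances of MAX NAE-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well MAX NAE-SAT can be approximated as a function of the fraction $B$ of the clause weight that can be satisfied. We show that no bound on the clause size captures this function. For every $k$ there is a $B$ at which instances of MAX SET SPLITTING with sets of size $O(k)$ have a larger integrality gap than all instances of MAX NAE-$k$-SAT. Under the Unique Games Conjecture they are strictly harder to approximate. We also locate the point at which long clauses begin to matter. There is a constant $0.525<B^*<0.58$ such that the optimal guarantees for MAX NAE-SAT and MAX CUT agree on $[1/2,B^*]$, and on no longer interval starting at $1/2$. These results concern the guarantee as a function of $B$, not the worst case ratio.

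## 1 Introduction

Zwick [Zwi99] used outward rotations, which mix hyperplane rounding with independent random choices, for two purposes. One was to improve on the algorithm of Goemans and Williamson [GW95] for *light* instances of MAX CUT, those in which the maximum cut contains only a moderate fraction $B$ of the weight. The other was to satisfy the long clauses of MAX NAE-SAT. His analysis of the second application, which rests on a conjecture, has a curious outcome. The worst instances use clauses of sizes 2 and 36, and longer clauses do no further harm.

The first application is now well understood. Feige and Langberg [FL06] generalized outward rotations to arbitrary rounding functions. O'Donnell and Wu [OW08] found the integrality gap of MAX CUT for every $B$, and showed that it is the best possible guarantee under the Unique Games Conjecture (UGC) of Khot [Kho02].

Less is known about MAX NAE-SAT. Clauses of size at most 4 admit a ratio of $7/8$ [KZ97]. Brakensiek, Huang, Potechin and Zwick [BHPZ21] showed that sizes 3 and 5 together do not admit a ratio above $0.8739$, under UGC. They recently obtained a similar bound for MAX SAT [BHPZ26]. Their experiments also point to a bounded worst case: they suggest that sizes 3, 7 and 8 account for all the difficulty of almost satisfiable instances. As far as we know, MAX NAE-SAT has not been separated from MAX NAE-$k$-SAT for any $k\ge5$, at any value of $B$.

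We ask how far the two applications can be pushed together. Does the independent randomness that is optimal for light MAX CUT also take care of long clauses? When it does not, is there a hardest clause size? We prove the following.

* **There is no hardest clause size.** For every $k\ge2$ there is a $B$ at which MAX NAE-$k$-SAT has exactly the guarantee of MAX CUT, while sets of sizes 2 and $O(k)$, without negations, lower the guarantee by $\Omega((\ln k)/k^2)$ (Theorem 5.3).
* **Long clauses cost nothing up to a threshold $B^*$.** On $[1/2,B^*]$, MAX NAE-SAT with clauses of all sizes has exactly the guarantee of MAX CUT. The agreement ends at $B^*$, but for every fixed $k$ it persists beyond $B^*$ (Theorem 5.4).
* **The construction is tight up to constant factors.** Near the threshold, both its clause size and the loss it causes are of the optimal order (Theorem 5.5).

The theorems are unconditional statements about integrality gaps, and the algorithms are unconditional too. UGC is used only to turn the gaps into hardness results. A proof of UGC has been announced [Ope26], but we do not rely on it.

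The mechanism is simple. An outward rotation leaves some randomness in every variable. The optimal rounding function for light MAX CUT does not: it fixes every variable whose projection is large. A very long clause of nearly equal vectors is violated whenever it falls into this deterministic region. We show that every nearly optimal rounding has such a region. We also show that, at the point where this starts to matter, the clauses of every fixed size greater than 2 can still be handled at no cost.

## 2 Relaxations and rounding functions

A clause consists of at least two literals on distinct variables. It is satisfied if its literals are not all equal. Weights are nonnegative and sum to 1. In MAX NAE-$k$-SAT the clauses have size at most $k$. MAX SET SPLITTING is the case without negations.

The canonical relaxation assigns a unit vector to each variable, and the opposite vector to its negation. For a clause with vectors $v_1,\dots,v_k$ it requires a distribution on $\{-1,1\}^k$ with $E[x_ix_j]=v_i\cdot v_j$. We call this a *configuration*. Its *value* $z$ is the probability that the $x_i$ are not all equal, and the relaxation maximizes the average value. We write $\rho_{ij}=v_i\cdot v_j$ and $d_{ij}=(1-\rho_{ij})/2=\Pr[x_i\ne x_j]$. The distances $d_{ij}$ obey the triangle inequality, every spanning tree has length at least $z$, and

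$$\sum_{i<j}d_{ij}\ \ge\ (k-1)z. \tag{1}$$

Let $\mathrm{opt}(I)$ and $\mathrm{sdp}(I)$ be the optima of an instance $I$ and of its relaxation. Let

$$S_k(B)=\inf\{\mathrm{opt}(I): I\text{ is an instance of MAX NAE-}k\text{-SAT},\ \mathrm{sdp}(I)\ge B\},$$

and let $S_\infty=\inf_kS_k$. These functions are nondecreasing. Taking disjoint unions shows that they are convex, and hence continuous on $(0,1)$. The function $S_2$ is the MAX CUT curve of [OW08], since the rounding functions used there are odd and so respect negations.

**Theorem 2.1** ([Rag08], [RS09]; see also [BHPZ21]) *Fix $k$ and $\epsilon>0$.*

*(i) Given an instance $I$ of MAX NAE-$k$-SAT, an assignment of value at least $S_k(\mathrm{sdp}(I)-\epsilon)-\epsilon$ can be found in polynomial time.*

*(ii) Assume UGC and fix an instance $I$. Among instances with the same constraint types as $I$, it is NP-hard to distinguish optimum at least $\mathrm{sdp}(I)-\epsilon$ from optimum at most $\mathrm{opt}(I)+\epsilon$.*

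Part (i) extends to $k=\infty$ by the perturbation of [AE98]. Run the algorithm on the clauses of size at most $k$, and then flip each variable with a small probability $\eta$. A satisfied clause survives with probability at least $1-2\eta$. A longer clause is satisfied with probability at least $1-2(1-\eta)^k$. Now take $k$ large and use the convexity of $S_\infty$.

A *rounding function* is an odd function $f:\mathbb R\to[-1,1]$. Put $p=(1+f)/2$. To round, we project the vectors on a standard Gaussian vector, obtaining $X_1,X_2,\dots$, and set variable $i$ to 1 with probability $p(X_i)$, independently [FL06]. An outward rotation by $\gamma$ is the case $p(x)=\Phi(x\cot\gamma)$, where $\Phi$ and $\phi$ denote the normal distribution function and density. A clause is violated with probability $2P$, where

$$P=E\prod_{i=1}^kp(X_i).$$

Inner products and norms of functions refer to Gaussian measure. The operator $T_\rho h(x)=E\,h(\rho x+\sqrt{1-\rho^2}Z)$ multiplies the Hermite component of degree $d$ by $\rho^d$. Thus

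$$F(\rho)=\langle f,T_\rho f\rangle=\sum_{d\text{ odd}}W_d\rho^d,\qquad W_d\ge0,$$

and two literals receive different values with probability $(1-F(\rho_{ij}))/2$. We need two known inequalities.

**Lemma 2.2** *Let $X_1,\dots,X_k$ be jointly Gaussian standard normal variables with correlation matrix $(\rho_{ij})$, and let $h_i\ge0$ be bounded.*

*(i) (Slepian [Sle62]) If the $h_i$ are nondecreasing, then raising the correlations does not decrease $E\prod h_i(X_i)$.*

*(ii) (Chen, Dafnis and Paouris [CDP15, Theorem 1]) If $\mathrm{diag}(a_i)-(\rho_{ij})$ is positive semidefinite, then $E\prod h_i(X_i)\le\prod(E\,h_i^{a_i})^{1/a_i}$.*

If all $\rho_{ij}\ge0$, then the row sums $a_i=\sum_j\rho_{ij}$ may be used in (ii), by diagonal dominance. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 MAX CUT

### 3.1 The optimal rounding functions

The optimal rounding functions for MAX CUT solve an integral equation [OW08], [BHPZ21]. We describe the ones we need through their derivatives.

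Let $1/2\le r\le1/\sqrt2$ and $1\le s\le2$. Put $J=[-s,s]$, $t=1-\Phi(s)$ and $m=1-2t$. Note that $t<0.159$ and $m>0.682$.

The operator $1_JT_r1_J$ is compact and positive semidefinite, and its kernel is positive on $J\times J$. Its largest eigenvalue $\mu$ is therefore simple, with an eigenfunction $G$ that is positive on $J$ and zero elsewhere. The operator preserves even nonnegative functions that are nonincreasing in $|x|$. Iterating it on $1_J$ shows that $G$ is such a function. Normalize $\int_0^sG=1$, and let

$$f(x)=\int_0^xG(y)\,dy,\qquad\lambda=r\mu.$$

Then $f$ is a rounding function, concave on $[0,\infty)$ and equal to 1 on $[s,\infty)$. As the eigenvalue is simple, $\mu$ and $f$ depend continuously on $(r,s)$.

**Lemma 3.1**

*(i) $m\le\mu\le r^2+(1-r^2)m$, and $W_1\ge(m/s)^2$.*

*(ii) $T_rf=(\lambda+V)f$, where $0\le V\le1$, $V=0$ on $J$, and $V(x)\ge c\min(|x|-s,1)$ outside $J$.*

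*(iii) $G(x)\ge G(0)e^{-x^2/2}\ge c$ on $J$, and $E\,p^a\le t+m/(a+1)$ for every $a\ge1$.*

**Proof.** (i) We have $\mu\ge\langle1_J,T_r1_J\rangle/m\ge m$. As $G$ is even,

$$\mu\|G\|^2\le(1-r^2)(EG)^2+r^2\|G\|^2. \tag{2}$$

Together with $(EG)^2\le m\|G\|^2$, this gives the upper bound on $\mu$. Concavity gives $f(x)\ge\min(x/s,1)$ for $x\ge0$, so $\sqrt{W_1}=E[Xf(X)]\ge m/s$.

(ii) The derivative of $T_rf$ is $rT_rG$. It equals $\lambda f'$ on $J$, is positive everywhere, and is at least $c$ on $[-3,3]$. Take $V=|T_rf|-\lambda$ outside $J$.

(iii) On $J$, the eigenvalue equation shows that $G(x)$ is proportional to

$$e^{-\frac{r^2x^2}{2(1-r^2)}}\int_J\cosh\Big(\frac{rxy}{1-r^2}\Big)e^{-\frac{y^2}{2(1-r^2)}}G(y)\,dy.$$

As $r^2\le1/2$, the ratio $G/\phi$ is nondecreasing on $[0,s]$. With $G(0)\ge1/2$, this gives the first claim. It also shows that $|f(X)|$, conditioned on $X\in J$, has a nonincreasing density on $[0,1]$. It is thus stochastically dominated by a uniform variable. Apply this to the nondecreasing function $((1+y)^a+(1-y)^a)/2^{a+1}$. ∎

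Figure 1 defines the quantities attached to a pair $(r,s)$. We call the pair *balanced* if $F'(r)=\sigma$. The sign of $\delta$ will decide whether long clauses matter.

| Quantity | Meaning, for a balanced pair |
|---|---|
| $\ell_0=(1-F(1))/2$ | The probability of separating two equal vectors. |
| $\sigma=(F(1)+F(r))/(1+r)$ | The slope of the guarantee. |
| $\ell(z)=\ell_0+\sigma z$ | The guarantee sought for a clause of value $z$. |
| $B=(1+r)/(2(1+\lambda))$ | The point at which $\ell$ touches $S_2$. |
| $\delta=\ell(1)-m$ | The excess of $\ell(1)$ over the measure of the randomized region $J$. |

Figure 1: Notation for the rounding function of a pair $(r,s)$.

Clearly $\sigma\le F(1)$, so $\ell(1)\le1-\ell_0$. Lemma 3.1(iii) with $a=2$ gives $\ell_0\ge m/3$. Substituting $m=\ell(1)-\delta$, we get

$$\sigma\le2\ell_0+\delta,\qquad\ell(1)\le(3+\delta)/4. \tag{3}$$

**Lemma 3.2** *For a balanced pair, two literals at distance $z$ are separated with probability at least $\ell(z)$. Equality holds at $z=0$ and at $z=(1+r)/2$.*

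**Proof.** With $\rho=2z-1$, the claim reads $F(1)+F(\rho)\ge\sigma(1+\rho)$. On $[0,1]$ the left side is convex and the right side is its tangent at $r$. On $[-1,0]$ use $F(\rho)\ge\rho F(1)$ and $\sigma\le F(1)$. ∎

**Lemma 3.3** *There is a compact connected set $\Gamma$ of balanced pairs that contains a pair with $s=1$ and a pair with $s=2$. Moreover, $W_3\ge c$ for all pairs.*

**Proof.** A pair is balanced when $D=\sum_{d\ge3}W_d\psi_d$ vanishes, where $\psi_d=dr^{d-1}+(d-1)r^d-1$. At $r=1/2$ all $\psi_d\le0$, so $D\le0$.

At $r=1/\sqrt2$ we have $\psi_3>1.2$, and $\psi_d\ge-d/18$ for all odd $d$. Indeed, $\psi_5$ and $\psi_7$ are positive, the values for $d=9,\dots,17$ exceed $-0.09,-0.44,-0.67,-0.81,-0.89$, and always $\psi_d>-1$. Since $\mathrm{Var}\,G=\sum_{d\ge3}dW_d$, we obtain

$$18D\ \ge\ 8.2\cdot3W_3-\mathrm{Var}\,G.$$

So $D>0$ provided that $\sqrt{3W_3}>0.35\sqrt{\mathrm{Var}\,G}$. We prove this for every pair.

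Write $G/G(0)$ as a mixture of the indicators $1_{[-a,a]}$ with $a\le s$. By Lemma 3.1(iii), the values $a<1/2$ have weight at most $1-e^{-1/8}<0.118$. Now $\sqrt{3W_3}\ge E[G(X)(1-X^2)]/\sqrt2$, and the standard deviation is convex. Hence $(\sqrt{3W_3}-0.35\sqrt{\mathrm{Var}\,G})/G(0)$ is at least the average of

$$\sqrt2\,a\phi(a)-0.35\sqrt{\mathrm{Var}\,1_{[-a,a]}}.$$

This expression is always at least $-0.175$. It exceeds $0.248-0.175$ on $[1/2,3/2]$ and $0.152-0.120$ on $[3/2,2]$. Its average is thus at least $0.882\cdot0.032-0.118\cdot0.175>0.007$. This also gives $W_3\ge c$.

The balanced pairs are therefore exactly the fixed points of the map that sends $r$ to $r-D(r,s)$, truncated to $[1/2,1/\sqrt2]$. Browder's theorem [Bro60] says that the fixed points of a continuous family of self-maps of a compact interval, indexed by $s\in[1,2]$, have a connected component that meets both $s=1$ and $s=2$. ∎

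**Lemma 3.4** *Every pair has $B<0.576$. Furthermore:*

*(i) If $\delta\ge0$, then $F(1)>1/3$ and $B>0.5258$.*

*(ii) If $s=1$, then $\delta>0.05$.*

*(iii) If $s=2$, then $F(1)<1/3$, and hence $\delta<0$.*

**Proof.** We have $B-\frac12=\frac{r(1-\mu)}{2(1+r\mu)}$. By Lemma 3.1(i),

$$\frac{r(1-r)(1-m)}2\ \le\ B-\frac12\ \le\ \frac{1-m}{2(\sqrt2+m)}\ <\ 0.076.$$

If $\delta\ge0$, then $m\le1-\ell_0\le1-m/3$. So $F(1)\ge2m-1>1/3$ and $m\le3/4$, which gives (i).

Next, $\sigma\ge W_1+(F(1)-W_1)/2$, so $\ell(1)\ge(1+W_1)/2$. For $s=1$ this gives $\delta\ge(1-m)^2/2>0.05$.

Finally, let $s=2$, so that $m\simeq0.9545$, and put $b=EG/m$. By (2), $\|G\|^2\le b^2m^2/(2m-1)<1.0023b^2$. Thus $(G-b)1_J$ has mean zero and squared norm less than $0.048b^2$. The squared norm of $(1/\phi-4/m)1_J$ is $\int_{-2}^2dx/\phi-16/m<23.72-16.76<7$. The inner product of these two functions is $\int_J(G-b)\,dx=2-4b$. Hence $|2-4b|<0.58b$, and $b<0.585$. Since $W_1=b^2m^2$,

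$$F(1)\le W_1+(\|G\|^2-W_1)/3<0.942b^2<1/3.\qquad∎$$

### 3.2 Stability

Consider the following graph on $\mathbb R^n$, of the type used in [KO09] and [OW08]. With probability $1/(1+\lambda)$, an edge joins two standard Gaussian points with correlation $-r$. Otherwise it joins two copies of the same point. The average value of these two configurations is $B$.

Let $h:\mathbb R^n\to[-1,1]$. If each endpoint $x$ is independently set to 1 with probability $(1+h(x))/2$, then the expected cut is

$$\mathrm{val}(h)=\frac12-\frac{\langle h,T_{-r}h\rangle+\lambda\|h\|^2}{2(1+\lambda)}.$$

The next lemma says that every nearly optimal $h$ is close to $f$. It is important that changes in the deterministic region are charged linearly.

**Lemma 3.5** *Fix a balanced pair, and let $\Delta=\ell(B)-\mathrm{val}(h)$. Then $\Delta\ge0$. After a rotation of $\mathbb R^n$, with $f$ and $V$ viewed as functions of $x_1$,*

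$$E\big[V|f-h|\big]\le C\Delta,\qquad\|f-h\|^2\le C\Delta.$$

**Proof.** We use a ground state argument, as for Schrödinger operators. The self-adjoint operator $H=\lambda+V+T_{-r}$ satisfies $Hf=0$, by Lemma 3.1(ii). Lemma 3.2 gives $\mathrm{val}(f)=\ell(B)$. As $Vf^2=V$,

$$2(1+\lambda)\Delta=E[V(1-h^2)]+\langle h,Hh\rangle.$$

Rotate so that the degree 1 component of $h$ is a nonnegative multiple of $x_1$. Choose $\beta\ge0$ so that $h-\beta f$ has no component of degree 1. On such functions, $H\ge\lambda-r^3\ge r(m-\frac12)>0.09$. Therefore

$$4\Delta\ \ge\ E[V(1-h^2)]+0.09\,\|h-\beta f\|^2.$$

Where $V>0$ we have $f=\pm1$. There, put $u=fh$, so that $|f-h|=1-u$ and $|h-\beta f|=|u-\beta|$. Considering $u\ge0$ and $u<0$ separately, we see that

$$1-u\le2\big[(1-u^2)+(u-\beta)^2\big].$$

This proves the first bound. Also $(\beta-1)^2\le2(u-\beta)^2+4(1-u)$. Multiplying by $V$ and using $EV\ge c$, we get $(\beta-1)^2\le C\Delta$. The second bound follows. ∎

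## 4 MAX NAE-$k$-SAT

We now show that the guarantee $\ell$ extends from pairs to clauses of size at most $k$, even when $\delta$ is slightly positive. For short clauses, pairwise information is enough. Parts (i) and (iii) below use the reduction of [KLP96].

**Lemma 4.1** *Let $\ell(z)=\ell_0+\sigma z$ with $\ell_0>0$ and $\sigma\ge0$. Suppose that a rounding function separates literals at distance $d$ with probability at least $\ell(d)$, for all $d\in[0,1]$. Then it satisfies every configuration of size $k$ and value $z$ with probability at least $\ell(z)$ in each of these cases: (i) $k=3$; (ii) $4\le k\le6$ and $\sigma\le2.01\ell_0$; (iii) $\sigma\le\ell_0$.*

**Proof.** (i) A satisfied 3-clause has exactly two separated pairs. By (1), the probability is at least $(3\ell_0+2\sigma z)/2$.

(ii) Let $M=\frac1k\sum_if(X_i)$. By the AM-GM inequality, the probability of failure given the $X_i$ is at most

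$$\Big(\frac{1+M}2\Big)^k+\Big(\frac{1-M}2\Big)^k\le2^{1-k}+(1-2^{1-k})M^2.$$

By (1), $1-EM^2\ge\frac2{k^2}\sum_{i,j}\ell(d_{ij})\ge2\ell_0+\frac{4(k-1)}{k^2}\sigma z$. With $y=\sigma z/\ell_0$, we need

$$(1-2^{1-k})\big(2+4(k-1)y/k^2\big)\ge1+y.$$

This is linear in $y$ and holds at $y=0$. At $y=2.01$ the left side exceeds $3.06$, $3.08$ and $3.019$ for $k=4,5,6$.

(iii) A satisfied clause has at most $k^2/4$ separated pairs, and

$$\frac4{k^2}\sum_{i<j}\ell(d_{ij})\ \ge\ \ell(z)+\Big(1-\frac2k\Big)\ell_0-\Big(1-\frac2k\Big)^2\sigma z\ \ge\ \ell(z). \tag{4}$$

∎

For the rest of the section, fix a pair $(r,s)$ and let $q=\max(t,1/8)$.

**Lemma 4.2** *For every $k\ge7$ there is an $\epsilon_k>0$, depending only on $k$, such that every configuration of size $k$ and value $z$ has $P\le(1-z)/3+zq-\epsilon_k$.*

**Proof.** For $a\ge1$, let $\theta(a)=\log_8\frac{8(a+1)}{a+7}$ and $\omega(a)=\theta(a)/a$. By Lemma 3.1(iii),

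$$E\,p^a\le q+\frac{1-2q}{a+1}\le q^{\theta(a)}.$$

The second inequality holds at $q=1/8$ and at $q=1/2$, and hence in between by concavity. So if the correlations are nonnegative and have row sums $a_i$, Lemma 2.2(ii) gives

$$P\le q^{\sum_i\omega(a_i)}. \tag{5}$$

We have $\omega(a)=E\frac1{a+U}$, where $U$ has density $1/(u\ln8)$ on $[1,7]$ and is 0 with the remaining probability. In particular, $\omega$ is convex and decreasing. We claim that for $k\ge7$,

$$\alpha_k:=k\,\omega\big(k-3+\tfrac3k\big)>1,\qquad\beta_k:=2\omega\big(\tfrac{k+1}3\big)+(k-2)\,\omega\big(k-\tfrac43\big)>1.$$

The first values, rounded down, are as follows.

| $k$ | 7 | 8 | 9 | 10 |
|---|---|---|---|---|
| $\alpha_k$ | 1.014 | 1.013 | 1.012 | 1.011 |
| $\beta_k$ | 1.010 | 1.022 | 1.031 | 1.037 |

Let $k\ge11$. As $EU<2.886$ and $\mathrm{Var}\,U>3.2$, expansion around the mean gives

$$\omega(a)\ge\frac1y+\frac{3.2}{y^2(a+7)},\qquad y=a+2.886.$$

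The first term alone gives $\beta_k>1$, because $6(k+1.55)>3.56(k+9.66)$. For $\alpha_k$ we need $\frac{3.2k}{y(a+7)}>\frac3k-0.114$, where $a=k-3+3/k$. The left side is at least $3/(k+4.3)$, which exceeds $3/k-0.08$. This proves the claim.

*Case 1: all distances are at most $2/3$.* Raise the correlations to $1-\frac32d_{ij}=\frac34\rho_{ij}+\frac14$. The new matrix is positive semidefinite and nonnegative. By (1), its average row sum is at most

$$k-\frac{3(k-1)z}k=\Big(k-3+\frac3k\Big)(1+x),\qquad\text{where }0\le x\le\tfrac{18}{31}(1-z).$$

Lemma 2.2(i), inequality (5), the convexity of $\omega$ and the monotonicity of $\theta$ give

$$P\le q^{\alpha_k/(1+x)}\le q^{1/(1+x)}-\epsilon_k.$$

The derivative of $q^{1/(1+x)}$ in $x$ is at most $4e^{-2}/\ln(1/q)<0.296$. Since $0.296\cdot\frac{18}{31}<\frac13-q$, the required bound follows.

*Case 2: some $d_{ij}>2/3$.* By the AM-GM inequality, there is a third index $l$ with

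$$P\le E\big[p(X_i)p(X_j)p(X_l)^{k-2}\big].$$

Here $\rho_{ij}<0$, and the triangle inequality gives $\rho_{il}+\rho_{jl}\le2/3$.

Suppose that one of the last two correlations, say $\rho_{il}$, is at most 0. Raise $\rho_{il}$ and $\rho_{ij}$ to 0, and $\rho_{jl}$ to 1. Then $P\le\frac12E\,p^{k-1}\le q^{1/3+\theta(k-1)}$, and the exponent exceeds 1 because $k>6$.

Otherwise raise $\rho_{ij}$ to 0, and apply (5) to $X_i$, $X_j$ and $k-2$ copies of $X_l$. The first two row sums average at most $(k+1)/3$, and the others are at most $k-4/3$. So $P\le q^{\beta_k}$.

In both subcases $P\le q-\epsilon_k$, which suffices as $q<1/3$. ∎

For large $k$ we need the correct order of the slack.

**Lemma 4.3** *If $k$ is large enough and $z\ge1/2$, then $P\le t-c\sqrt{(\ln k)/k}$.*

**Proof.** Order the literals greedily, each time taking the one farthest from the set already taken. Let $b_2\ge\dots\ge b_k$ be these distances. They are the edge lengths of a spanning tree, so $\sum b_j\ge1/2$. Hence $b_j\ge\eta$ for one of the following choices:

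(a) $j=\lceil k^{3/4}\rceil$ and $\eta=1/(4k)$;

(b) some $2\le j<k^{3/4}$ and $\eta=1/(4j\ln k)$.

The first $j$ literals have pairwise distances at least $\eta$. By the AM-GM inequality, we may replace all the other literals by copies of one of them. At most one of the first $j$ is closer than $\eta/2$ to this literal. After dropping one of the first $j$, all correlations between different remaining literals are thus at most $1-\eta$.

Let $Y_i=Y+\sqrt\eta Z_i$, where $Y\sim N(0,1-\eta)$ and the $Z_i\sim N(0,1)$ are independent. By Lemmas 2.2(i) and 3.1(iii),

$$P\le E\Big[p(Y_0)^{k/2}\prod_{i=1}^{j-1}p(Y_i)\Big]\le t+\frac2k-E\Big[1_{Y_0\ge s}\Big(1-\prod_{i=1}^{j-1}p(Y_i)\Big)\Big].$$

Let $1\le a\le1/\sqrt\eta$. With probability at least $ca\sqrt\eta$, we have $s\le Y\le s+a\sqrt\eta$ and $Z_0\ge0$. In that event, $Z_i\le-a-1$ implies $p(Y_i)\le1-c\sqrt\eta$, because $G\ge c$ on $J$. The last expectation is therefore at least

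$$ca\sqrt\eta\,\min\big(1,\ j\sqrt\eta\,\Phi(-a-1)\big).$$

In case (a), take $a+1=\frac12\sqrt{\ln k}$. The minimum is then 1 for large $k$, and we get $c\sqrt{(\ln k)/k}$. In case (b), take $a=1$. We get $c\min(\sqrt\eta,j\eta)\ge ck^{-3/8}/\sqrt{\ln k}$, which is larger. ∎

**Theorem 4.4** *There is a constant $0<c_0\le0.002$ with the following property. If a balanced pair has $\delta\le c_0\sqrt{(\ln k)/k}$, then its rounding function satisfies every configuration of size at most $k$ and value $z$ with probability at least $\ell(z)$. Consequently $S_k\ge\ell$.*

**Proof.** If $F(1)<1/3$, then $\sigma<\ell_0$ and Lemma 4.1(iii) applies. So assume that $F(1)\ge1/3$. By (3) and $\ell_0>0.22$, we have $\sigma\le2.01\ell_0$. Lemmas 3.2 and 4.1 thus handle sizes up to 6.

There is an absolute constant $c_1>0$ such that every configuration of size $j\ge7$ has

$$P\le\frac{1-z}3+zq-c_1\sqrt{\frac{\ln j}j}. \tag{6}$$

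For bounded $j$ this is Lemma 4.2. For large $j$ it follows from Lemma 4.3 if $z\ge1/2$, and from $P\le E\,p^j\le q+1/j$ if $z<1/2$.

On the other hand, $(1-\ell(0))/2\ge1/3$. The quantity $(1-\ell(1))/2$ equals $t-\delta/2$, and by (3) it is at least $(1-\delta)/8$. Hence

$$\frac{1-\ell(z)}2\ \ge\ \frac{1-z}3+zq-\frac{\max(\delta,0)}2. \tag{7}$$

If $c_0\le c_1$, then (6) and (7) give $1-2P\ge\ell(z)$ for $7\le j\le k$. ∎

The algorithm is therefore simply to solve the relaxation and round it with the function that is optimal for MAX CUT.

## 5 MAX SET SPLITTING and MAX NAE-SAT

### 5.1 The hard instances

A finite weighted list of configurations defines a *Gaussian instance* in every dimension $n$. To draw a clause, pick a configuration and then a tuple of standard Gaussian points in $\mathbb R^n$ with its correlations. The value of a function $h:\mathbb R^n\to[-1,1]$ is defined by independent rounding, as in Section 3.2.

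The passage to finite instances is standard, but the inner products must be exactly feasible. An outward rotation takes care of this.

**Lemma 5.1** *Suppose that the configurations have average value $B$, and that every $h$, in every dimension, has value at most $b$. Then for every $\epsilon>0$ there is an instance $I$ of MAX SET SPLITTING, with the same clause sizes, such that $\mathrm{sdp}(I)\ge B-\epsilon$ and $\mathrm{opt}(I)\le b+\epsilon$.*

**Proof.** Partition the ball of radius $2\sqrt n$ into finitely many cells of diameter at most 1, and let its exterior be one more cell. Create $N$ variables for each cell. Draw a Gaussian clause, and replace its points by distinct random variables from their cells. An assignment defines a function $h$ by averaging over each cell. The values of the assignment and of $h$ differ by $o(1)$ as $N\to\infty$, uniformly over assignments.

Give all the variables of a cell the direction of one nonzero point of that cell. As $n\to\infty$, the Gram matrix of a clause converges in probability to the matrix $R$ of its configuration. Now rotate all the vectors outward, so that inner products of distinct variables are multiplied by $1-\eta$. The Gram matrix of a clause becomes

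$$(1-\eta)R+\eta(\mathrm{Id}+Q),$$

where $Q$ has zero diagonal. For large $n$, we have $\sum_{i<j}|Q_{ij}|\le1$ with probability at least $1-\eta$. In that case $\mathrm{Id}+Q$ is the correlation matrix of the distribution on the cube with density $1+\sum_{i<j}Q_{ij}x_ix_j$. The clause then has a feasible local distribution of value at least $(1-\eta)z$. Delete the remaining clauses, renormalize, and take $\eta$ small. ∎

Lemmas 3.2, 3.5 and 5.1 show that every balanced pair satisfies

$$S_2\ge\ell,\qquad S_2(B)=\ell(B). \tag{8}$$

We now add a few long clauses to the graph of Section 3.2. Their configuration is the one that Zwick [Zwi99, Conjecture 5.3] singled out as the worst for outward rotations. One of $K$ literals, chosen uniformly, differs from all the others. Thus $z=1$ and all the correlations are $1-4/K$.

**Lemma 5.2** *If a balanced pair has $\delta>0$ and $K\ge C\delta^{-2}\ln(1/\delta)$, then*

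$$S_K(B)\le S_2(B)-c\,\delta^2/K.$$

*The bound is witnessed by instances of MAX SET SPLITTING with sets of sizes 2 and $K$.*

**Proof.** Give the graph of Section 3.2 weight 1. Add the long clauses with weight $w$, and further edges between two copies of the same point with weight $w(1-B)/B$. The total weight is $1+w/B$, and the average value is still $B$. Fix $h$, and let $\Delta$ and the coordinates be as in Lemma 3.5.

In a long clause, the difference between the first coordinates of two points has variance $8/K$. So, except with probability $2K^{-3}$, all the first coordinates are within $8\sqrt{(\ln K)/K}$ of that of the first point. By the choice of $K$, with probability at least $2t-\delta/4$ they are either all above $s+\delta/8$ or all below $-s-\delta/8$.

In these two regions $V\ge c\delta$, and a point receives a value different from $f$ with probability $|f-h|/2$. By Lemma 3.5 and a union bound, a long clause is satisfied with probability at most

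$$m+\frac\delta4+\frac{CK\Delta}\delta=\ell(1)-\frac{3\delta}4+\frac{CK\Delta}\delta.$$

An added edge is cut with probability $(1-\|h\|^2)/2\le\ell(0)+C\sqrt\Delta$. As $\ell$ is affine, the total weight satisfied is at most

$$\Big(1+\frac wB\Big)\ell(B)-\Delta-\frac{3w\delta}4+\frac{CwK\Delta}\delta+Cw\sqrt\Delta.$$

Let $w$ be a small constant multiple of $\delta/K$. The terms involving $\Delta$ then sum to at most

$$-\Delta/2+Cw\sqrt\Delta\le C^2w^2/2\le w\delta/4.$$

So every $h$ has value at most $\ell(B)-cw\delta$. Apply Lemma 5.1, the continuity of $S_K$, and (8). ∎

### 5.2 The main results

**Theorem 5.3** *There are an integer $C$ and a constant $c>0$ such that for every $k\ge2$ there is a $B_k\in(0.525,0.58)$ with*

$$S_k(B_k)=S_2(B_k),\qquad S_{Ck}(B_k)\le S_2(B_k)-\frac{c\ln k}{k^2}.$$

*In particular, consider instances with optimum at least $B_k$, and fix $\epsilon>0$. For MAX NAE-$k$-SAT, an assignment of value $S_2(B_k)-\epsilon$ can be found in polynomial time. For MAX SET SPLITTING with sets of sizes 2 and $Ck$, finding one of value $S_2(B_k)-c(\ln k)/k^2+\epsilon$ is NP-hard, assuming UGC.*

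**Proof.** By Lemmas 3.3 and 3.4, the continuous function $\delta$ takes every value in $[0,0.05]$ on $\Gamma$. Choose a pair with $\delta=c_0\sqrt{(\ln k)/k}$, and let $B_k$ be its $B$. Theorem 4.4 and (8) give the equality. Since $\delta^{-2}\ln(1/\delta)=O(k)$, Lemma 5.2 with $K=Ck$ gives the inequality.

The remaining claims follow from Theorem 2.1. The arbitrarily small loss in completeness is repaired by adding a disjoint edge of small weight. ∎

**Theorem 5.4** *Let $B^*$ be the infimum of $B$ over the pairs in $\Gamma$ with $\delta>0$. Then $0.525<B^*<0.58$, and:*

*(i) $S_\infty=S_2$ on $[1/2,B^*]$, but not on $[1/2,B']$ for any $B'>B^*$.*

*(ii) For every finite $k$ there is a $B'>B^*$ such that $S_k=S_2$ on $[1/2,B']$.*

**Proof.** The bounds on $B^*$ follow from Lemma 3.4.

Take a pair in $\Gamma$ with $s=2$, with line $\ell$ and touching point $B_0$. It has $\sigma<\ell_0$, by Lemma 3.4(iii). Let $1/2\le B<B_0$, and let $\ell'$ be a supporting line of $S_2$ at $B$. By (8) and convexity, its slope lies in $[0,\sigma]$ and $\ell'(0)\ge\ell_0$. So (4) holds for $\ell'$.

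Given any instance $I$, replace each clause of size $k$ and weight $w$ by all its pairs, each with weight $4w/k^2$. No assignment satisfies more weight in the new instance than in $I$. Since $S_2\ge\ell'$, inequality (4) shows that some assignment satisfies weight at least $\ell'(\mathrm{sdp}(I))$ in the new instance. Thus $S_\infty(B)=S_2(B)$.

As $\Gamma$ is connected, every $B\in[B_0,B^*)$ belongs to a pair in $\Gamma$, and this pair has $\delta\le0$. Theorem 4.4 then applies for all $k$, so again $S_\infty(B)=S_2(B)$. Equality at $B^*$ follows by continuity. Lemma 5.2 gives $S_\infty(B)<S_2(B)$ at every pair with $\delta>0$. This proves (i).

For (ii), let $B'$ be the minimum of $B$ over the nonempty compact set of pairs in $\Gamma$ with $\delta\ge c_0\sqrt{(\ln k)/k}$. The same argument gives $S_k=S_2$ on $[1/2,B']$. As $S_\infty(B')<S_2(B')$, part (i) implies that $B'>B^*$. ∎

Finally, we show that for small $\delta$ the construction of Lemma 5.2 can be improved by constant factors only.

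**Theorem 5.5** *Consider balanced pairs with $\delta>0$ sufficiently small. The least $k$ for which $S_k(B)<S_2(B)$ is $\Theta(\delta^{-2}\ln(1/\delta))$, and*

$$S_2(B)-S_\infty(B)=\Theta\Big(\frac{\delta^4}{\ln(1/\delta)}\Big).$$

**Proof.** Theorem 4.4 and Lemma 5.2 give everything except the upper bound on $S_2(B)-S_\infty(B)$. For this we add a little randomness just outside $J$.

Let $\kappa$ be the largest integer with $\delta\le c_1\sqrt{(\ln\kappa)/\kappa}$, and let $\eta=1/\kappa=\Theta(\delta^2/\ln(1/\delta))$. Let $a$ be a large constant. Put $g(x)=\eta\,\mathrm{sgn}(x)$ for $s<|x|\le s+a\delta$, and $g(x)=0$ elsewhere. We round with $\tilde f=f-g$, and mark its quantities with a tilde. Let $\xi=E|g|=\Theta(\eta\delta)$.

*Pairs.* For $\rho\in[0,1]$, on the support of $g$,

$$|T_\rho f|\le\lambda+C\delta+C|\rho-r|.$$

Indeed, $T_rf(s)=\lambda$, and $T_\rho f(x)$ is Lipschitz in $(\rho,x)$ for $\rho\le0.9$ and $|x|\le3$. For $\rho>0.9$ the bound is trivial.

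By tangency at $r$, we have $F(1)+F(\rho)\ge\sigma(1+\rho)+W_3(\rho-r)^2$, and $W_3\ge c$. Also $\tilde F(1)=F(1)-2\xi+\eta\xi$ and $\tilde F(\rho)\ge F(\rho)-2\langle g,T_\rho f\rangle$. Therefore

$$\tilde F(1)+\tilde F(\rho)\ \ge\ \sigma(1+\rho)-2(1+\lambda)\xi-C\xi\delta-C\xi|\rho-r|+c(\rho-r)^2.$$

Use $2(1+\lambda)=(1+r)/B$ and complete the square. The right side is then at least $\tilde\sigma(1+\rho)$, where $\tilde\sigma=\sigma-\xi/B-C\xi\delta$. As in Lemma 3.2, the inequality extends to negative $\rho$. So pairs obey the guarantee

$$\tilde\ell(z)=\ell_0+\xi-\eta\xi/2+\tilde\sigma z.$$

The terms of order $\xi$ cancel at $z=B$, and $\tilde\ell(B)=\ell(B)-O(\eta\delta^2)$.

*Longer clauses.* Sizes up to 6 are covered by Lemma 4.1 and (3). For sizes from 7 to $\kappa$ we use (6) and $\tilde P\le P+\eta$. The latter holds because $\tilde p>p$ only where $\tilde p\le\eta$. For sizes $k>\kappa$, if $a$ is large enough,

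$$\tilde P\le E\,\tilde p^{\,k}\le t-(1-e^{-1/2})\Pr[s<X\le s+a\delta]+2\eta\le t-\delta+2\eta.$$

In both ranges, $\tilde P\le(1-z)/3+zq-\delta+2\eta$. Inequality (7) applies, by Lemma 3.4(i), and both $\eta$ and $|\tilde\ell-\ell|$ are $o(\delta)$. Hence $1-2\tilde P\ge\tilde\ell(z)$ for all sizes, and $S_\infty(B)\ge\tilde\ell(B)$. ∎

## 6 Concluding remarks

On sufficiently light instances, the randomness that is optimal for MAX CUT satisfies clauses of all sizes at no extra cost. It first fails to do so because of clauses of unbounded size. As a result, the curves $S_k$ form an infinite hierarchy. The differences between its levels are small, and Theorem 5.5 shows that near the threshold they must be.

We have not shown that $S_\infty<S_2$ throughout $(B^*,1]$, although we expect it. Nor have we shown that $S_{k+1}\ne S_k$ for every $k$.

The most interesting remaining question concerns the worst case ratios $\inf_BS_k(B)/B$. Our results do not decide whether they stop decreasing at some finite $k$, as Zwick's analysis of outward rotations does at 36. The same question can be asked for MAX $k$-SAT.
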